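# Perfect Representation of Feature Matching Models of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Psychological theories of categorization typically score a new case against each candidate category, and then turn the scores into a response. Since the scores matter only up to scale, each scoring rule can be normalized and studied as a probability distribution. Danks (2004; see also Danks, 2014) used this observation to translate theories of categorization into graphical models. His central result, Theorem 2, concerns prototype, or "feature matching," models whose binary features interact in pairs. It identifies them with the distributions that are perfectly represented by a Markov random field (MRF) whose clique potentials decompose in a certain way.

That result has two limitations. It allows no interactions among three or more features, and its proof shows only that the model *factors* according to the MRF. Perfect representation also requires that the distribution have no independences beyond those displayed by the graph, and this can fail.¹ Consider the pairwise model

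$$P(X)\ \propto\ 3^{X_1X_3}\,3^{X_2X_3}\,(4/5)^{X_1X_2}.\tag{1}$$

Summing over $X_3$ leaves the weights 2, 4, 4, 8, so $X_1$ and $X_2$ are independent. They are nevertheless dependent given $X_3$. No undirected graph represents both facts.

In this paper, I determine exactly which patterns of interaction signs make the equivalence true, for interactions of every order. It holds for all models with a given sign pattern if and only if the pattern avoids three explicit configurations, and this can be tested in polynomial time. For these patterns, I also give the sign of every conditional covariance, and a lower bound on conditional dependence that does not involve the number of features. Outside this class, deciding whether a particular model is perfectly represented is coNP-hard.

The closest earlier results are two sufficient conditions for perfect representation. Becker, Geiger, & Meek (2000) proved it for positive binary distributions whose graph is a tree, and asked what computation is needed to guarantee it for general graphs. Fallat, *et al.* (2017) derive it from total positivity (MTP₂), which covers models whose interactions are all positive, possibly after recoding some features.² Sadeghi (2017) gives a necessary and sufficient condition, but it is stated in terms of the independences themselves rather than the parameters. The criterion below contains the tree and positive-interaction cases, covers families that are neither trees nor totally positive under any recoding, and is necessary as well as sufficient at the level of signs.

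The criterion compares the signs of chordless paths, an idea with several precedents: balanced signed graphs (Harary, 1953), parity graphs (Burlet & Uhry, 1984), and qualitative probabilistic networks (Wellman, 1990). Most directly, Bencs (2018) showed that two vertices are correlated with a fixed sign in a random independent set of a graph whenever all chordless paths between them have the same parity.

## 2. Coherent Feature Matching Models and Markov Random Fields

This section defines feature matching models of arbitrary order, introduces a condition on their signs called coherence, and shows that coherence is exactly what the equivalence with MRFs requires.

A case is a vector $X\in\{0,1\}^m$, coded so that the prototype has every feature present. For a set $A$ of features, let $\delta(A)=\prod_{i\in A}X_i$. A *feature matching model* is a function

$$S(X)=\prod_{A\neq\varnothing}(s_A)^{1-\delta(A)},\qquad s_A>0 .$$

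Danks's models are the *second-order* ones, in which $s_A=1$ whenever $|A|\ge3$. Writing $\theta_A=-\log s_A$, the distribution of the model is $P(X)\propto\exp\sum_A\theta_A\delta(A)$. A model or distribution is *for* ratings $R$ if it is proportional to $R$.

An *interaction* is a set $A$ with $|A|\ge 2$ and $\theta_A\ne0$. Its *sign* $\varepsilon(A)$ is the sign of $\theta_A$. A positive interaction rewards a complete match on $A$, and a negative one discounts it, as when several features are partly redundant evidence. The *pattern* $\Pi$ of a model is its list of interactions and their signs. The pattern says nothing about magnitudes or about the single-feature parameters $s_i$.

A pattern determines two graphs. The graph $G$ joins two features when some interaction contains both. The bipartite graph $\Gamma$ has a node for each feature and each interaction, and joins every interaction to its members. A *route* is a chordless path in $\Gamma$ whose ends are distinct features. A *hole* is a chordless cycle in $\Gamma$. The *length* of a route or hole is its number of interactions, and its *sign* $\varepsilon$ is the product of their signs. A hole is *long* if its length is at least 3.

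Call $\Pi$ *coherent* if any two routes with the same ends have the same sign. Write $\sigma(u,v)$ for the common sign of the routes from $u$ to $v$, with $\sigma(u,v)=0$ if there are none. There may be exponentially many routes, but coherence can fail in only three ways. (The Appendix contains all proofs.)

> **Theorem 1:** A pattern is coherent iff it contains none of the following obstructions:
>
> (O1) a negative hole;
>
> (O2) a long hole with a negative interaction, one of whose features belongs to no other interaction of the hole;
>
> (O3) a negative interaction containing distinct features $a,b,c$, together with two interactions that meet $\{a,b,c\}$ in exactly $\{a,b\}$ and $\{b,c\}$.
>
> Coherence can be decided in time polynomial in the numbers of features and interactions.

An MRF consists of an undirected graph on the features and a positive potential $g_K$ for each maximal clique $K$. It *perfectly represents* $P$ if $P\propto\prod_K g_K$ and, for all disjoint sets $I,J,C$ of features, $X_I$ is independent of $X_J$ given $X_C$ exactly when $C$ separates $I$ from $J$ in the graph.

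Following Danks, let $g(T+)$ be the value of a potential when just the features in $T$ are present. For $A\subseteq K$, define

$$r_A(g)=\prod_{T\subseteq A}g(T+)^{(-1)^{|A\setminus T|}} .$$

His *g*-decomposition property amounts to $r_A(g)=1$ for all $|A|\ge3$. Say that $g$ has the *$\Pi$-decomposition property* if, for every $A\subseteq K$ with $|A|\geq 2$, the number $\log r_A(g)$ has sign $\varepsilon(A)$ when $A$ is an interaction and is zero otherwise. The main result is:

> **Theorem 2:** For a pattern $\Pi$ of any order, the following are equivalent.
>
> (a) For all ratings $R$: [there is a feature matching model with pattern $\Pi$ for $R$] iff [there is a distribution $P$ for $R$ such that (i) an MRF $U$ with graph $G$ perfectly represents $P$; and (ii) every clique potential of $U$ has the $\Pi$-decomposition property].
>
> (b) The distribution of every model with pattern $\Pi$ is perfectly represented by some MRF.
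>
> (c) $\Pi$ is coherent.
>
> (d) $\Pi$ contains none of (O1), (O2), (O3).
>
> Moreover, a model and its distribution determine each other uniquely.

Every strictly positive distribution on $\{0,1\}^m$ comes from a feature matching model of some order. Theorem 2 is therefore the strongest guarantee of perfect representation for such distributions that can be read from the pattern alone.

For coherent patterns, we can say more than which dependences exist. Given values $y$ for the features in a set $C$, let $\Gamma_y$ be $\Gamma$ with two kinds of node deleted: the features in $C$, and the interactions containing a feature that is absent in $y$.

> **Theorem 3:** Let a model have a coherent pattern, and let $u,v$ be distinct features outside $C$.
>
> (i) $\operatorname{Cov}(X_u,X_v\mid X_C=y)$ has sign $\sigma(u,v)$ if $u$ and $v$ are connected in $\Gamma_y$, and is zero otherwise.
>
> (ii) Suppose that every interaction has $|A|\le k$ and $|\theta_A|\ge\alpha>0$, and that $\sum_{A\ni i}|\theta_A|\le W$ for every feature $i$, where the sum includes $A=\{i\}$. If $G$ has a path of $\ell$ edges from $u$ to $v$ that avoids $C$, then
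> $$\sigma(u,v)\,E\big[\operatorname{Cov}(X_u,X_v\mid X_C)\big]\ \ge\ \left(\frac{1-e^{-\alpha}}{(1+e^{W})^{2k}}\right)^{\ell}.$$

So observing other features can remove an association, but can never reverse it. The bound involves neither $m$ nor the size of $C$.

Four corollaries show the reach of Theorem 2. The first gives the exact range of Danks's theorem in his own setting, and includes the models with all $s_{ij}\le1$ that he regards as psychologically sensible. Its "if" half is the totally positive case after recoding. The second extends the binary theorem of Becker, *et al.* to higher orders and supplies a converse.

> **Corollary 1:** The equivalence in Theorem 2(a) holds for a second-order pattern iff every cycle of $G$ has an even number of edges with $s_{ij}>1$.

> **Corollary 2:** The equivalence holds for every assignment of signs to a given list of interactions iff $\Gamma$ is a forest.

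> **Corollary 3:** The equivalence holds if all interactions are negative and either (i) any two are nested or disjoint; or (ii) the features are partitioned into blocks, and the interactions are the unions of adjacent blocks in a bipartite graph on the blocks. If any coherent pattern has a negative interaction with at least three features, then $G$ is not a forest, and no model with that pattern is MTP₂ under any recoding of the features.

> **Corollary 4:** A model with a coherent pattern is perfectly represented by some Bayes net iff $G$ is chordal.

Coherence matters for the comparison with causal model theory. Model (1) is perfectly represented by the Bayes net $X_1\to X_3\leftarrow X_2$. Thus an unshielded collider does not by itself rule out a feature matching model, as the proof of Danks's Corollary 2 assumes.

## 3. Incoherent Feature Matching Models

When a pattern is incoherent, perfect representation depends on the magnitudes. Let $\Theta$ be the open convex set of parameter vectors with pattern $\Pi$. Its coordinates are the $\theta_i$, which are arbitrary, and the $\theta_A$ for interactions $A$, which have the prescribed signs. Call a vector *exceptional* if no MRF perfectly represents its distribution.

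> **Theorem 4:** If $\Pi$ is incoherent, then the exceptional vectors have Lebesgue measure zero, but removing them disconnects $\Theta$. For some of them, every $s_i<1$ and two features connected in $G$ are unconditionally independent.

The exceptional set is thus either empty or a barrier between regions of the parameter space. One might hope to recognize its members by a simple condition on the potentials, in the spirit of the decomposition property. Unless P = NP, no such condition is efficiently checkable.

> **Theorem 5:** It is coNP-hard to decide whether a second-order feature matching model with rational parameters $s_A$ is perfectly represented by an MRF. This remains true when $G$ has treewidth two and exactly one interaction is negative.

Theorems 1, 2, and 5 bear on the question of Becker, *et al.* from both sides. Certifying all binary models with given signs takes polynomial time, while certifying one numerically specified model is hard.

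## 4. Conclusion

The correspondence between prototype models and perfectly representing MRFs extends to feature combinations of any size, and coherence marks its exact boundary among sign patterns. Coherence also has experimental content. A coherent model predicts that the association between two features in the normalized ratings never changes direction, whichever other features are held fixed. This prediction can be tested without estimating any magnitudes.

I have not settled the corresponding question for a single pair of features. Lemma 7 shows that the sign of their covariance is determined by the pattern only if all routes between them agree. My proof of the converse uses agreement for other pairs as well, and I do not know whether that can be avoided.

**Notes**

¹ Danks does not define "perfectly represents." I use the standard sense (Pearl, 1988), which is the one needed in the proof of his Corollary 2. If the phrase is weakened to mean factorization, his theorem is correct and is an instance of the Möbius inversion behind the Hammersley–Clifford theorem (Lauritzen, 1996).

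² I do not rely on their theorem, which needs a further hypothesis for general MTP₂ distributions. The distribution proportional to $\exp[X_2X_3X_4+(1-X_1)(1-X_3)(1-X_4)]$ is MTP₂ and makes $X_1,X_2$ independent given $X_4$, although its graph contains the path 1–3–2. This is the "switching" effect described by Šimeček (2026, Example 4).

## Appendix

### Proofs for Coherent Models:

For nodes $a,b$ on a route $L$, let $L[a,b]$ be the part of $L$ between them. A path with no interactions has positive sign. Note that a shortest path between two features in any induced subgraph of $\Gamma$ is a route.

**Theorem 1:** A pattern is coherent iff it contains none of (O1)–(O3), and coherence is decidable in polynomial time.

**Proof of Theorem 1:** Lemmas 1 and 3 give the two directions, and Lemma 4 gives the algorithm.

**Lemma 1:** A pattern with an obstruction is incoherent.

**Proof of Lemma 1:** For (O1), any two features on the hole divide it into routes of opposite signs.

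For (O2), we may assume that the hole is positive. Let $A$ be the negative interaction and $w$ the specified feature. Since the hole is long, it has a feature $v\notin A$. Going from $w$ to $A$, and then around the hole to $v$ in either direction, gives two routes. Both use $A$, and every other interaction of the hole is used by exactly one of them. The product of their signs is therefore $\varepsilon(A)$, which is negative.

For (O3), let $A$ be the negative interaction, and let $B$ and $D$ meet $\{a,b,c\}$ in $\{a,b\}$ and $\{b,c\}$. Coherence would force $B$ and $D$ to be negative, since each shares two features with $A$. But then the routes $a,A,c$ and $a,B,b,D,c$ have opposite signs. ■

**Lemma 2:** Suppose there is no obstruction. Let $L$ be a route, and let $z$ be a node off $L$ with at least two neighbors on $L$. *Reroute* $L$ by putting $z$ in place of everything strictly between the first and last of these neighbors. The result is a route with the same ends and sign, and no greater length.

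**Proof of Lemma 2:** Only the sign needs an argument. Let $y_0,\dots,y_r$ be the neighbors of $z$ in order along $L$. For $1\le t\le r$, the segment $L[y_{t-1},y_t]$ forms a hole $H_t$ with $z$. Each $H_t$ is positive, since (O1) is excluded.

Suppose that $z$ is an interaction. Each segment then has sign $\varepsilon(z)$, so the sign is preserved if $z$ is positive or $r=1$. Suppose instead that $z$ is negative and $r\ge2$. If $H_1$ is long, it gives (O2) with the feature $y_2$. If $H_2$ is long, it gives (O2) with $y_0$. If neither is long, then $z$ and the features $y_0,y_1,y_2$ give (O3). So this case cannot occur.

Suppose that $z$ is a feature, so that the $y_t$ are interactions. Each of $y_{t-1},y_t$ has a neighbor on $L$ outside $H_t$, and that feature belongs to no other interaction of $H_t$. If either of $y_{t-1},y_t$ is negative, then $H_t$ is not long, since (O2) is excluded. Both are then negative, since $H_t$ is positive. This leaves two possibilities.

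1. All $y_t$ are positive. The interactions strictly between $y_{t-1}$ and $y_t$ then have positive product, because $H_t$ is positive. So the deleted part of $L$ is positive.
2. All $y_t$ are negative, and they are consecutive interactions of $L$. If $r\ge2$, let $a,c$ be the neighbors of $y_1$ on $L$. The interactions $y_1,y_0,y_2$ and the features $a,z,c$ then give (O3). So $r=1$, and no interaction is deleted. ■

**Lemma 3:** A pattern with no obstruction is coherent.

**Proof of Lemma 3:** Suppose not. Among all pairs $(L,M)$ of routes with the same ends and opposite signs, call those with the shortest $M$ *minimal*. The routes of a minimal pair share no interior feature, since cutting both there would give an opposite pair with a shorter $M$. By Lemma 2, rerouting either member of a minimal pair gives another minimal pair. Consequently:

(∗) In a minimal pair, an interior feature of either route lies off the other route and has at most one neighbor on it.

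Take a minimal pair $L=u,A,p,\dots,v$ and $M=u,B,q,\dots,v$. If $A\ne B$, then $A$ is off $M$ and $B$ is off $L$. If one of them has a second neighbor on the other route, reroute that route through it, so that both routes begin with the same interaction. We may therefore assume that either

1. $A=B$; or
2. $A\neq B$, and $u$ is the only neighbor of $A$ on $M$ and the only neighbor of $B$ on $L$.

Neither $p$ nor $q$ equals $v$. In the first case this would force $L=M$, and in the second it is excluded directly. So (∗) applies to $p$ and $q$.

The route $M[q,v]$ is shorter than $M$ and has sign $\varepsilon(B)\varepsilon(M)$. For a contradiction, it suffices to find an obstruction, or a route from $q$ to $v$ of sign $\varepsilon(B)\varepsilon(L)$.

*Case 1.* By (∗), $B$ is the only neighbor of $q$ on $L$ and the only neighbor of $p$ on $M$. If $B$ is positive, then $q,B,L[p,v]$ is the required route. If $B$ is negative, take a shortest path from $p$ to $q$ in the subgraph induced by the nodes of $L[p,v]$ and $M[q,v]$. No interaction of this subgraph contains both $p$ and $q$, and these are the only neighbors of $B$ in it. The path therefore forms a long hole with $B$. No other interaction of this hole contains $u$, so we have (O2).

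*Case 2.* If $q$ has no neighbor on $L$, then $q,B,L$ is the required route. Otherwise, let $D$ be its unique neighbor on $L$, and let $w$ be the feature following $D$. Since $q\notin A$, we have $D\ne A$. Hence $q,B,L[u,D]$ closes into a long hole. This hole is positive, so $\varepsilon(L[u,w])=\varepsilon(B)$. The only interaction of the hole that contains $w$ is $D$, so $D$ is positive, since (O2) is excluded. The route $q,D,L[w,v]$ thus has sign $\varepsilon(L[w,v])=\varepsilon(B)\varepsilon(L)$. ■

**Lemma 4:** Coherence is decidable in polynomial time.

**Proof of Lemma 4:** For connected features $u,v$, let $\tau(u,v)$ be the sign of one shortest route between them, and let $\tau(u,u)=+1$. By induction on length, the pattern is coherent iff $\tau(u,v)=\tau(u,w)\varepsilon(A)$ whenever some route from $u$ ends with $w,A,v$.

Fix $u$, $A$, and distinct $w,v\in A$. Delete from $\Gamma$ every interaction containing $v$, and every feature of $A$ other than $w$. A route of the stated kind exists iff $u$ remains and lies in the same component as $w$. There are polynomially many such connectivity tests. ■

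This proves Theorem 1. ■

**Theorem 2:** Conditions (a)–(d) are equivalent, and a model and its distribution determine each other.

**Proof of Theorem 2:** Lemma 5 contains the algebra, which is standard. Its division of parameters among cliques follows Danks's Lemma 3. Lemmas 6 and 7 connect routes with dependence.

**Lemma 5:** A model and its distribution determine each other. A distribution comes from a model with pattern $\Pi$ iff it factors over the maximal cliques of $G$ into potentials with the $\Pi$-decomposition property. Any MRF that perfectly represents such a distribution has graph $G$.

**Proof of Lemma 5:** By Möbius inversion, a positive function $g$ of the features in $K$ has the unique expansion $\log g=\sum_{A\subseteq K}\delta(A)\log r_A(g)$. Applied to $P$, this shows that $P$ determines every $\theta_A$. Conversely, $S$ determines $P$ by normalization.

Given a model, let $N_A$ be the number of maximal cliques containing $A$, and put

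$$g_K=\prod_{\varnothing\ne A\subseteq K}(s_A)^{[1-\delta(A)]/N_A}.$$

Every feature and every interaction lies in a maximal clique, so $\prod_Kg_K=S$. Also, $\log r_A(g_K)=\theta_A/N_A$ has the required sign. In the other direction, potentials with the $\Pi$-decomposition property give $\theta_A=\sum_{K\supseteq A}\log r_A(g_K)$. For $|A|\geq 2$, this has sign $\varepsilon(A)$ if $A$ is an interaction of $\Pi$, and is zero otherwise.

Finally, the log odds ratio of $X_u,X_v$ given all other features is $\sum_{A\ni u,v}\theta_A\,\delta(A\setminus\{u,v\})$. It vanishes identically iff no interaction contains both $u$ and $v$. So a perfectly representing graph joins $u$ and $v$ iff $G$ does. ■

For the induction that follows, a *network* is any bipartite graph of feature nodes and interaction nodes, with a real weight $\theta_i$ on each feature and a nonzero weight $\theta_A$ on each interaction. Interactions may have equal neighborhoods, or fewer than two neighbors. The distribution of a network is proportional to $\exp[\sum_i\theta_iX_i+\sum_A\theta_A\delta(A)]$, where $\delta(A)$ is now the product over the neighbors of $A$. Routes, coherence, and $\sigma$ are defined as before.

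Conditioning on $X_C=y$ gives the distribution of the induced subnetwork $\Gamma_y$. Routes of an induced subnetwork are routes of the whole, so induced subnetworks inherit coherence.

**Lemma 6:** In a coherent network, $\operatorname{Cov}(X_u,X_v)$ has sign $\sigma(u,v)$ for all distinct features $u,v$.

**Proof of Lemma 6:** Features in different components are independent. For connected features, we use induction on the number of nodes and, within a fixed network, on the length of a shortest route from $u$ to $v$. Write $P_{ab}=P(X_u=a,X_v=b)$ and $\rho=P_{11}P_{00}/(P_{10}P_{01})$. The covariance equals $P_{11}P_{00}-P_{10}P_{01}$, so it has the sign of $\log\rho$.

Suppose first that some interaction $A$ is adjacent to both $u$ and $v$, so that $\sigma(u,v)=\varepsilon(A)$. Let $P'$ and $\rho'$ refer to the network with $A$ deleted. By induction, $\log\rho'$ is zero or has sign $\varepsilon(A)$. Restoring $A$ changes the unnormalized weight of just one of the four cells, namely $X_u=X_v=1$. Hence

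$$\rho=\rho'\,\big[1+(e^{\theta_A}-1)\pi\big],\qquad \pi=P'\big(\delta(A)=1\mid X_u=X_v=1\big)>0.\tag{2}$$

The logarithm of the bracket has sign $\varepsilon(A)$, and therefore so does $\log\rho$.

Otherwise, let $w$ be an interior feature of a shortest route. Since $X_w$ is binary, the law of total covariance gives

$$\operatorname{Cov}(X_u,X_v)=E\big[\operatorname{Cov}(X_u,X_v\mid X_w)\big]+\frac{\operatorname{Cov}(X_u,X_w)\operatorname{Cov}(X_w,X_v)}{\operatorname{Var}(X_w)}.\tag{3}$$

Each conditional covariance belongs to a smaller induced subnetwork, so it is zero or has sign $\sigma(u,v)$. The pairs $u,w$ and $w,v$ are joined by shorter routes, so the last term has sign $\sigma(u,w)\sigma(w,v)=\sigma(u,v)$. ■

Identity (3) underlies the weak transitivity of binary variables (Pearl, 1988). Induction on the distance between two features is also used by Becker, *et al.* (2000).

**Lemma 7:** Let $\Pi$ be any pattern, and let $L$ be a route from $u$ to $v$ with no feature node in $C$. In some model with pattern $\Pi$ and all $s_i<1$, the covariance of $X_u$ and $X_v$, given that every feature in $C$ is present, has sign $\varepsilon(L)$.

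**Proof of Lemma 7:** For nodes on $L$, set $\theta_i=1$ and $\theta_A=\varepsilon(A)$. For nodes off $L$, set $\theta_i=t$ and $\theta_A=\varepsilon(A)/t$. For every $t>0$, this is a model of the required kind. As $t\to\infty$, the features off $L$ are all present with probability tending to 1. Because $L$ is chordless, the distribution of the features on $L$ tends to that of the network consisting of the path $L$ alone. That network is coherent, so by Lemma 6 the limiting covariance has sign $\varepsilon(L)$. Any sufficiently large $t$ will do. ■

We now assemble the lemmas. Lemma 5 gives uniqueness and the equivalence of (a) and (b). Theorem 1 gives the equivalence of (c) and (d).

Assume (c). Factorization over $G$ implies that every separation in $G$ is a conditional independence (Lauritzen, 1996). If $C$ does not separate $I$ from $J$, then some $u\in I$ and $v\in J$ are connected in $G$ by a path avoiding $C$. They are then connected in $\Gamma_y$, where $y$ makes every feature in $C$ present. By Lemma 6, their covariance given $X_C=y$ is nonzero. So $X_I$ and $X_J$ are dependent given $X_C$, and (b) holds.

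Assume that (c) fails, and take two routes from $u$ to $v$ with opposite signs. Lemma 7, with $C=\varnothing$, gives two vectors $\theta$ at which $\operatorname{Cov}(X_u,X_v)$ has opposite signs. Every point of the segment between them has pattern $\Pi$ and all $s_i<1$. At some point of the segment the covariance is zero, so the binary variables $X_u,X_v$ are independent. But $u$ and $v$ are connected in $G$, which is the only candidate graph by Lemma 5. So (b) fails. ■

**Theorem 3:** In a coherent model, the conditional covariances have the signs given in (i) and satisfy the bound in (ii).

**Proof of Theorem 3:** Part (i) is Lemma 6 applied to $\Gamma_y$.

For (ii), let $\eta=1/(1+e^W)$ and $c=\eta^{k+2}(1-e^{-\alpha})$. In every induced subnetwork, the log odds of a feature given all the others lie in $[-W,W]$. So any assignment to $j$ features has probability at least $\eta^j$, even conditional on values of other features.

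Consider two features adjacent to an interaction $A$ in such a subnetwork. In (2), we have $\pi\ge\eta^{k-2}$, and the logarithms of the two factors never have opposite signs. If $\theta_A<0$, then $1-\rho\ge(1-e^{\theta_A})\pi$. If $\theta_A>0$, then

$$1-\frac1\rho\ \ge\ \frac{(e^{\theta_A}-1)\pi}{1+(e^{\theta_A}-1)\pi}\ \ge\ (1-e^{-\theta_A})\pi .$$

In both cases, the absolute covariance is

$$\max(P_{11}P_{00},P_{10}P_{01})\,\big(1-e^{-|\log\rho|}\big)\ \ge\ \eta^4(1-e^{-\alpha})\eta^{k-2}=c.$$

When $w$ is interior to a route from $u$ to $v$, the two terms in (3) do not have opposite signs, and $\operatorname{Var}(X_w)\le1$. By induction, the ends of a route of length at most $\ell$ have absolute covariance at least $c^\ell$.

Under the hypothesis of (ii), there is a route from $u$ to $v$ of length at most $\ell$ with no feature node in $C$. Its interactions contain at most $(k-2)\ell$ features of $C$. With probability at least $\eta^{(k-2)\ell}$, these are all present, and the route then survives in $\Gamma_y$. By (i), the other values of $y$ contribute nonnegatively to the left side of the bound. That side is therefore at least $(\eta^{k-2}c)^\ell$, as claimed. ■

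**Proof of Corollary 1:** Obstructions (O2) and (O3) require an interaction with at least three features. For a second-order pattern, $\Gamma$ is $G$ with each edge subdivided, so its holes correspond exactly to the cycles of $G$. Now apply Theorem 2(d). ■

**Proof of Corollary 2:** In a forest, two features are joined by at most one route. If $\Gamma$ is not a forest, then a shortest cycle is a hole. Making exactly one of its interactions negative gives (O1). ■

**Proof of Corollary 3:** Both (O3) and any long hole contain two interactions that overlap without being nested. In case (i), every hole therefore consists of two negative interactions, and there is no obstruction.

In case (ii), two features in the same block have the same neighbors in $\Gamma$. A route containing both must have length 1, and so is negative. Every other route traces a path in the bipartite graph of blocks, so its ends determine the parity of its length. The pattern is thus coherent.

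For the last claim, three features in a negative interaction form a triangle in $G$. By Lemma 6, their three covariances are negative. Exchanging the two values of a feature preserves the product of these covariances, so under every recoding at least one is negative. In an MTP₂ distribution, all covariances are nonnegative (Fortuin, Kasteleyn, & Ginibre, 1971). ■

**Proof of Corollary 4:** By Theorem 2, the conditional independences of the model are exactly the separations in $G$. The separations of an undirected graph coincide with the *d*-separations of some directed acyclic graph iff the graph is chordal (Andersson, Madigan, & Perlman, 1997). ■

### Proofs for Incoherent Models:

**Theorem 4:** For an incoherent pattern, the exceptional set is null, disconnects $\Theta$, and includes a model with all $s_i<1$ in which two connected features are independent.

**Proof of Theorem 4:** The last claim was established in the proof of Theorem 2. For the first, we argue in the manner of Meek (1995). Let $u,v$ be connected in $G$ by a path avoiding $C$. Their covariance, given that every feature in $C$ is present, is a real analytic function on the connected open set $\Theta$. By Lemma 7 it is not identically zero, so its zero set is null. Every exceptional vector lies in one of these finitely many zero sets.

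Now choose $u,v$ joined by routes of opposite signs. By Lemma 7, the open sets on which $\operatorname{Cov}(X_u,X_v)$ is positive and negative are both nonempty. Each therefore contains non-exceptional vectors. The two sets are disjoint, and together they contain all non-exceptional vectors. ■

**Theorem 5:** Deciding perfect representation is coNP-hard for second-order models of treewidth two with one negative interaction.

**Proof of Theorem 5:** The Subset Product problem asks, for integers $n_1,\dots,n_r,N\ge2$, whether some subfamily of the $n_t$ has product $N$. It is NP-complete (Garey & Johnson, 1979). Given an instance, put

$$\beta_t=2n_t,\qquad \gamma_t=4n_t^2-2n_t-1,\qquad \mu=\frac{1}{10\prod_t\beta_t\gamma_t},$$

so that $\gamma_t\ge\beta_t\ge4$. On the features $a,b,c_1,\dots,c_r$, define

$$P(X)\ \propto\ \mu^{X_a+X_b}\,N^{-X_aX_b}\prod_t\big(\beta_t^{\,X_a-1}\gamma_t^{\,X_b}\big)^{X_{c_t}} .$$

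This is a second-order model whose rational parameters are computable in polynomial time. Its graph consists of $r$ triangles sharing the edge $ab$, so it has treewidth two. Its only negative interaction is $\{a,b\}$. We examine each pair of features and each conditioning set $C$.

*The pair is $a,b$.* Fixing $X_{c_t}$ contributes nothing to the odds ratio of $X_a$ and $X_b$. Summing out $X_{c_t}$ multiplies that ratio by

$$\frac{(1+1/\beta_t)(1+\gamma_t)}{2(1+\gamma_t/\beta_t)}=\frac{(2n_t+1)\,2n_t(2n_t-1)}{2(4n_t^2-1)}=n_t .$$

Given any value of $X_C$, the odds ratio is therefore $N^{-1}\prod_{c_t\notin C}n_t$. So $X_a$ and $X_b$ are independent given some $C$ iff the instance has a solution.

*The set $C$ contains $a$ or $b$.* Let $y$ make every feature in $C$ present. Then $\Gamma_y$ is a forest, and hence coherent. By Lemma 6, any two features not separated by $C$ are dependent given $X_C$.

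*All other cases.* Here $C\subseteq\{c_1,\dots,c_r\}$, and the pair has the form $u,c_t$. Condition throughout on some value of $X_C$. Each value of $(X_a,X_b)$ other than $(0,0)$ has at most $\mu\prod_j\beta_j\gamma_j=1/10$ times the probability of $(0,0)$. So these three values have total probability $p<3/10$.

For a feature $w\notin C$, let

$$\varphi_w=E[X_w\mid X_a,X_b]-E[X_w\mid X_a=X_b=0].$$

This function lies in $[0,1]$, vanishes at $(0,0)$, and has positive mean. The conditional probability that $c_t$ is present is at most $1/5$ at $(0,0)$ and at least $1/2$ elsewhere. Hence $\varphi_{c_t}\ge3/10$ away from $(0,0)$. Since $X_u$ and $X_{c_t}$ are independent given $X_a,X_b$,

$$\operatorname{Cov}(X_u,X_{c_t})=E[\varphi_u\varphi_{c_t}]-E[\varphi_u]E[\varphi_{c_t}]\ \ge\ (3/10-p)\,E[\varphi_u]>0 .$$

The only pair that can be independent without being separated in $G$ is thus $a,b$. By Lemma 5, the model is perfectly represented by an MRF iff the instance has no solution. ■
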